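# The activation threshold for acceleration of randomized inertial block-coordinate algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine when inertia accelerates a forward-backward iteration whose blocks are activated at random with probability $p$. For smooth convex minimization the threshold is $p=1/2$. Above it, Nesterov's inertia gives the rate $O(N^{-2})$ and almost sure weak convergence of the iterates, also for composite problems. Below it, no inertia schedule in $[0,1]$, combined with any monotone sequence of admissible steps, has worst-case error smaller than $c/(N\log N)$. Nesterov's own schedule then has exponentially large worst-case error. For quadratic functions the threshold is $1/3$. Hence, for $1/3<p<1/2$, the method accelerates on all convex quadratics but not on all smooth convex functions.

**MR(2000) Subject Classification** 47H09, 90C25, 65K05

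## 1 Introduction

Block-coordinate methods reduce the cost of a fixed point iteration by updating only some of the variables at each step. Combettes and Pesquet [2] showed that almost sure convergence is preserved when the active blocks are drawn at random.

Inertia is meant to reduce the number of steps. For convex minimization it improves the rate from $O(N^{-1})$ to $O(N^{-2})$ [3, 4]. Wen, Yue, Tang and Peng [1] combined the two devices in the iteration
$$
w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{i,n+1}=w_{i,n}+\varepsilon_{i,n}\lambda_n\big((Tw_n)_i-w_{i,n}\big),\tag{1.1}
$$
where $\varepsilon_{i,n}\in\{0,1\}$ tells whether block $i$ is active. Their motivation is speed, but they assume $\sup_n\alpha_n<1$ and give no rate. We ask whether any choice of inertia makes (1.1) faster in the worst case.

Accelerated coordinate methods exist for all activation probabilities [5, 6], but they use an additional sequence and are not of the form (1.1). Kidambi et al. [7] and Liu and Belkin [8] gave least-squares problems on which stochastic momentum with constant parameters fails to accelerate. Gupta, Siegel and Wojtowytsch [9] proved that Nesterov's method keeps its rate when the relative gradient noise $\sigma$ is smaller than $1$. For random sweeping this means $p>1/2$. Recently, Omiya, Poirion and Takeda [10, Appendix J] showed that the classical proof breaks down for two-sequence randomized subspace schemes. They point out that this is not an impossibility result.

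We prove the impossibility result and locate the threshold. Optimized over all inertia schedules in $[0,1]$ and all monotone admissible steps, the worst-case error after $N$ iterations has the following order.

| Activation probability | Smooth convex functions | Convex quadratics |
|---|---|---|
| $p>1/2$ | $N^{-2}$ | $N^{-2}$ |
| $1/3<p<1/2$ | $N^{-1}$, up to $\log N$ | $N^{-2}$ |
| $p<1/3$ | $N^{-1}$, up to $\log N$ | $N^{-1}$, up to $\log N$ |

The main work is the lower bound for $p<1/2$, which quadratic examples cannot give. We let the mean of the iterates slide along a convex polygon whose vertices are synchronized with the iterations. Each unit of kinetic energy that the mean loses produces $(1-p)/p$ units of fluctuation. A conical wall turns the fluctuation back into motion of the mean, and the process repeats. The use of a polygon fitted to the iterates is inspired by the heavy-ball cycles of Goujaud, Taylor and Dieuleveut [11].

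Section 2 fixes the notation and collects three facts about schedules. Section 3 proves the upper bounds, and Section 4 proves the main lower bound. The final section derives the thresholds for convex and for quadratic problems.

## 2 Stochastic inertial schedules

**Notation 2.1.** Let $H=H_1\oplus\dots\oplus H_m$ be a direct sum of separable real Hilbert spaces. The vectors $\varepsilon_n\in\{0,1\}^m$ are i.i.d. and act on $H$ blockwise. We set
$$
\bar\varepsilon=\mathrm E\varepsilon_n=(p_i)_i,\qquad p=\min_ip_i>0,\qquad |||x|||^2=\sum_i\|x_i\|^2/p_i .
$$
$\mathrm E_n$ is the expectation given $\varepsilon_0,\dots,\varepsilon_{n-1}$. The starting point $x_{-1}=x_0$ is deterministic. We write $d_n=x_n-x_{n-1}$ and call $V_n=\alpha_nd_n$ the velocity. A function is $L$-smooth if its gradient is $L$-Lipschitz. For $T=I-\theta\nabla f$ and $s_n=\lambda_n\theta$, iteration (1.1) becomes
$$
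w_n=x_n+V_n,\qquad x_{n+1}=w_n-s_n\varepsilon_n\nabla f(w_n).\tag{2.1}
$$
The sweeping is *independent* if all the $\varepsilon_{i,n}$ are independent with mean $p$. In that case we put
$$
k_n=ps_n,\qquad \sigma^2=\mathrm E(\varepsilon_{i,n}/p-1)^2=(1-p)/p .
$$

**Definition 2.1.** A *schedule* of length $N\ge2$ consists of numbers $\alpha_n\in[0,1]$ and $s_n\in[0,2]$ for $0\le n<N$. It has $J$ *pieces* if the indices split into $J$ intervals on each of which $s_n$ is monotone. No regularity is required of $\alpha_n$.

The *worst-case error* $\mathcal R$ of a schedule is the supremum of $\mathrm Ef(x_N)-\min f$ for (2.1) under independent sweeping. The supremum is over all $m$, all finite-dimensional blocks, all convex $1$-smooth $f$, and all $x_0$ within distance $1$ of a minimizer. Restricting it to quadratic $f$ defines $\mathcal Q\le\mathcal R$.

If $x_{n+1}=w_n+\xi_n$ for all $n$, then
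$$
x_n=x_0+\sum_{l<n}\Gamma_{l,n}\xi_l,\qquad w_n=x_0+\sum_{l<n}\Gamma_{l,n+1}\xi_l,\qquad \Gamma_{l,n}=\sum_{i=l}^{n-1}\alpha_{l+1}\cdots\alpha_i .\tag{2.2}
$$
Here $1\le\Gamma_{l,n}\le n-l$, and $\Gamma_{l,n}$ is nondecreasing in $n$. The *total step* of the schedule is
$$
S=\sum_{l<N}k_l\Gamma_{l,N}\le N(N+1).
$$

**Lemma 2.1.** *Every schedule satisfies $\mathcal Q\ge 1/(16(S+1))$.*

*Proof.* Take $f(x)=x^2/(4S+4)$ on $\mathbb R$ and $x_0=1$. By (2.2) and induction, $\mathrm Ew_n$ and $\mathrm Ex_n$ stay in $[1/2,1]$. Apply Jensen's inequality. ∎

**Lemma 2.2.** *Let $\eta=1/(8N^3)$ and $x_{n+1}=(1-\eta k_n)w_n+\xi_n$. Then $x_n$ (for $n\le N$) and $w_n$ (for $n<N$) are combinations of $x_0,\xi_0,\dots,\xi_{n-1}$ with deterministic coefficients, all at least $1/2$.*

*Proof.* For $\eta=0$ the coefficients lie in $[1,N]$. By (2.2) and induction, the terms $-\eta k_nw_n$ change each of them by at most $N\cdot N\cdot2\eta\cdot2N=1/2$. ∎

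The *mass* of a set of indices is the sum of the $k_n$ over it.

**Lemma 2.3.** *Suppose that a schedule has $J$ pieces and that $M:=S/(JN)\ge12$. Then there is an interval $I$ of mass at least $M/4$ on which $k_n$ is monotone, $k_n\ge1/N$, and $\prod_{n\in I}\alpha_n\ge1/2$.*

*Given $\iota\in(0,1/2]$ and $A\ge1$, put*
$$
\ell=\iota^2/2,\qquad q_n=\ell k_n\le\iota^2 .
$$
*Cut $I$ into consecutive windows with $A\le\sum q_n\le A+1$ and a remainder with $\sum q_n<A$. Then all but at most $\log(4N)/\log(1+\iota)$ of the windows are* calm, *meaning that on them*
$$
\prod\alpha_n\ge1-\iota,\qquad \max q_n\le(1+\iota)\min q_n .
$$

*Proof.* For some $i$ we have $\sum_{n\le i}k_n\alpha_{n+1}\cdots\alpha_i\ge S/N$. For each $r\ge0$, the indices $n$ for which $\alpha_{n+1}\cdots\alpha_i\in(2^{-r-1},2^{-r}]$ form an interval. One of these intervals has mass at least $S/(2N)$.

Delete its first index, keep its heaviest monotone piece, and delete the indices with $k_n<1/N$. What remains is an interval $I$ of mass at least $M/2-3\ge M/4$.

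On $I$, the sum of the $-\log\alpha_n$ and the variation of $\log k_n$ add up to at most $\log(4N)$. A window that is not calm uses more than $\log(1+\iota)$ of this amount. ∎

**Notation 2.2.** In a calm window, $h=\sqrt{q_n}$ is evaluated at the first index. Thus $h\le\iota$, and the window has at least $A/((1+\iota)h^2)$ steps. The symbol $o(1)$ denotes a quantity that tends to $0$ as $\iota\to0$, uniformly in $N$, the schedule and the window. Constants in $O(\cdot)$ may depend on $p$, $A$ and the number $\delta$ introduced in Section 4, but not on $\iota$.

## 3 An accelerated stochastic inertial block-coordinate forward-backward algorithm

In this section the law of $\varepsilon_n$ is arbitrary. Given numbers $t_n\ge1$, we use
$$
\alpha_n=\frac{t_{n-1}-1}{t_n}\quad(n\ge1),\qquad z_n=x_n+t_n(w_n-x_n).
$$
Then $z_0=x_0$ and
$$
t_nw_n=z_n+(t_n-1)x_n,\qquad z_{n+1}=z_n+t_n(x_{n+1}-w_n).\tag{3.1}
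$$
If $x_{n+1}=w_n-s\varepsilon_nG_n$, where $G_n$ is determined by $w_n$, then for every $x^*$
$$
\frac1{2s}\mathrm E_n|||z_{n+1}-x^*|||^2=\frac1{2s}|||z_n-x^*|||^2-t_n\langle G_n,z_n-x^*\rangle+\frac{t_n^2s}2\|G_n\|^2 .\tag{3.2}
$$

**Theorem 3.1.** *Let $F=f+g$, where $f$ is convex and $L$-smooth and $g$ is proper, convex and lower semicontinuous. Suppose that $Z=\operatorname{argmin}F\neq\emptyset$. Let $\lambda\in(0,1]$ and $\theta>0$ satisfy*
$$
L\theta+\lambda+2\kappa\le2,\qquad \kappa=\sqrt{1-p\lambda(2-\lambda)} .\tag{3.3}
$$
*Such parameters exist whenever $p>1/2$. Run (1.1) with $T=\operatorname{prox}_{\theta g}\circ(I-\theta\nabla f)$, $\lambda_n=\lambda$ and $t_n=(n+2)/2$. Then, for every $x^*\in Z$,*
$$
\mathrm EF(Tw_n)-\min F\le\frac{2\,|||x_0-x^*|||^2}{\lambda\theta\,(n+2)^2},
$$
*and $(x_n)$ converges weakly almost surely to a $Z$-valued random variable.*

*Proof.* The inequality $\lambda+2\kappa<2$ is equivalent to $\lambda(4p-1)<4(2p-1)$. For $p>1/2$ this holds when $\lambda$ is small, which gives the existence claim.

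Step 1. Put $y_n=Tw_n$, $G_n=(w_n-y_n)/\theta$, $s=\lambda\theta$ and $\Delta_n=F(y_n)-\min F$. Put also
$$
r_{n+1}=x_{n+1}-y_n=\theta(1-\lambda\varepsilon_n)G_n,\qquad\text{so that}\qquad \mathrm E_n\|r_{n+1}\|^2\le\kappa^2\theta^2\|G_n\|^2 .
$$
Set $r_0=0$ and $\Delta_{-1}=0$. Convexity and the descent lemma give, for all $y$,
$$
F(y_n)\le F(y)+\langle G_n,y_n-y\rangle+\tfrac12L\theta^2\|G_n\|^2 .
$$
Apply this at $y_{n-1}$ with weight $t_n(t_n-1)$ and at $x^*$ with weight $t_n$. By (3.1),
$$
t_n^2\Delta_n-t_n(t_n-1)\Delta_{n-1}\le t_n\langle G_n,z_n-x^*\rangle-t_n^2\theta\Big(1-\frac{L\theta}2\Big)\|G_n\|^2+t_n(t_n-1)\langle G_n,r_n\rangle .
$$
The last term is at most $\frac12\kappa\theta t_n^2\|G_n\|^2+t_{n-1}^2\|r_n\|^2/(2\kappa\theta)$. If $\kappa=0$, then $r_n=0$ and these terms are omitted. Define
$$
W_n(x^*)=t_{n-1}^2\Big(\Delta_{n-1}+\frac{\|r_n\|^2}{2\kappa\theta}\Big)+\frac1{2s}|||z_n-x^*|||^2 .
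$$
Adding (3.2) and using $t_n(t_n-1)\le t_{n-1}^2$, we obtain
$$
\mathrm E_nW_{n+1}\le W_n-\tfrac12t_n^2\theta\,(2-L\theta-\lambda-2\kappa)\|G_n\|^2\le W_n .
$$
The rate follows.

Step 2. We adapt the deterministic argument of [12, 13]. Almost surely, $W_n(x^*)$ converges for all $x^*$ in a countable dense subset of $Z$. Then $(z_n)$ is bounded, $r_n\to0$ and $\Delta_n\to0$. Since
$$
x_{n+1}=(1-1/t_n)x_n+z_{n+1}/t_n,
$$
the sequence $(x_n)$ is bounded. Its weak cluster points lie in $Z$ by lower semicontinuity.

Subtract two of the sequences $W_n$ and use density. This shows that the inner product of $z_n$ with $x^*-x^{**}$, taken for $|||\cdot|||$, converges for all $x^*,x^{**}\in Z$. Since $\sum1/t_n=\infty$, the same is true of $x_n$. Hence there is only one weak cluster point. ∎

**Proposition 3.2.** *Let $f$ be convex and $1$-smooth, with a minimizer $x^*$ such that $\|x_0-x^*\|\le1$. Run (2.1) with a constant step $s$. Then $\mathrm Ef(x_N)-\min f$ is at most*

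(i) *$2/((2p-1)(N+1)^2)$, if $p>1/2$, $s=2-1/p$ and $t_n=(n+2)/2$;*

(ii) *$4N^{-3/2}$, if $p=1/2$, $s=N^{-1/2}$ and $t_n=(n+2)/2$;*

(iii) *$1/(2pN)$, for every $p$, if $s=1$ and $t_n=1$.*

Part (i) is essentially in [9], and (iii) is the classical rate of randomized coordinate descent.

*Proof.* Assume $\min f=0$ and put $G_n=\nabla f(w_n)$. We have
$$
\mathrm E_nf(x_{n+1})\le f(w_n)-sp(1-s/2)\|G_n\|^2,
$$
$$
f(w_n)\le f(x_n)+\langle G_n,w_n-x_n\rangle,\qquad f(w_n)\le\langle G_n,w_n-x^*\rangle-\tfrac12\|G_n\|^2 .
$$
Multiply these by $t_n^2$, $t_n(t_n-1)$ and $t_n$, respectively, and add (3.2):
$$
\begin{aligned}
\mathrm E_n\Big[t_n^2f(x_{n+1})+\frac{|||z_{n+1}-x^*|||^2}{2s}\Big]\le{}& t_n(t_n-1)f(x_n)+\frac{|||z_n-x^*|||^2}{2s}\\
&+\frac{t_n}2\big[t_ns(1-2p+ps)-1\big]\|G_n\|^2 .
\end{aligned}
$$
In each of the three cases the last bracket is nonpositive for $n<N$. Sum over $n$. In case (iii), use also that $\mathrm Ef(x_n)$ is nonincreasing. ∎

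## 4 Failure of acceleration below one half

### 4.1 The limit of many blocks

Let $(\Omega,\mu)$ be a finite probability space and $X\in L^2(\mu;\mathbb R^D)$. We write $\bar X$ for the mean of $X$ and identify $\mathbb R^D$ with the constant functions. For a subspace $E\subset\mathbb R^D$, put
$$
Q_EX=\operatorname{proj}_E(X-\bar X).
$$
This is an orthogonal projection in $L^2$. Our examples have the form
$$
f(X)=\frac\ell2\operatorname{dist}^2(X,\mathcal C)+\phi(\langle e_0,\bar X\rangle)+\frac\eta2\|Q_{E_*}X\|^2,\tag{4.1}
$$
$$
\mathcal C=\big\{X:\ \bar X\in C,\quad\|Q_{E_j}X\|\le r_j+\langle b_j,\bar X\rangle\ \ (1\le j\le j_*)\big\}\neq\emptyset .
$$
Here $C$ is a polyhedron, the subspaces $E_1,\dots,E_{j_*},E_*$ are mutually orthogonal, $|e_0|=1$, and $\phi\ge0$ is convex and $\ell$-smooth. The constants $\ell$ and $\eta$ are those of Lemmas 2.3 and 2.2. On every probability space, $f$ is convex and $1$-smooth, because $2\ell+\eta\le1$.

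If $\Omega=\{1,\dots,m\}$ with the uniform law, then $L^2$ is a direct sum of $m$ blocks. The *limit system* is instead (2.1) on $\Omega=\{0,1\}^N$, with the product Bernoulli$(p)$ law $\mu_p$ and with $\varepsilon_n$ acting as multiplication by the $n$-th coordinate. It is a deterministic recursion in $L^2(\mu_p;\mathbb R^D)$.

**Lemma 4.1.** *Start from $x_0=0$. As $m\to\infty$, the value $f(x_N)$ for $m$ independently activated blocks converges in probability to its value in the limit system.*

*Proof.* To project $X$ onto $\mathcal C$, one projects $(\bar X,(\|Q_{E_j}X\|)_j)$ onto the corresponding polyhedron, then translates the mean and shrinks each $Q_{E_j}X$ accordingly. Therefore
$$
\nabla f(X)=c_0+\sum_jc_j\frac{Q_{E_j}X}{\|Q_{E_j}X\|}+\eta Q_{E_*}X .
$$
The vector $c_0\in\mathbb R^D$ and the numbers $c_j\in[0,\ell\|Q_{E_j}X\|]$ are continuous functions of $\bar X$ and the norms $\|Q_{E_j}X\|$.

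It follows that blocks with the same activation history have the same iterates. The run with $m$ blocks is thus the recursion on $\{0,1\}^N$, with $\mu$ equal to the empirical law of the histories. By the formula above, the result of this recursion is continuous in $\mu$ at $\mu_p$. Finally, $\mu\to\mu_p$ in probability. ∎

For the rest of the section we work in the limit system. We first prescribe the forces and afterwards show that they come from a function (4.1). A force $\ell P_n$, depending only on $\varepsilon_0,\dots,\varepsilon_{n-1}$, produces
$$
x_{n+1}=w_n-q_nP_n-q_n(\varepsilon_n/p-1)P_n .\tag{4.2}
$$
We call the last term the *noise*. The noise terms have mean zero, are mutually orthogonal, and have norms $\sigma q_n\|P_n\|$. We put
$$
Y_n=w_n-P_n .
$$
This will be the projection of $w_n$ onto $\mathcal C$.

Fix $0<\delta\le1/10$ and $A=10\delta^{-7}$. The next three lemmas take place in a calm window, with $\iota$ sufficiently small.

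### 4.2 Sliding along a polygon

In this subsection the $P_n$ are constant functions. We follow only the means and omit the bars.

For $0\le t\le\pi/\delta$, define
$$
Z(t)=\delta^2\sin\delta t,\qquad\chi=(1-Z^2-\dot Z^2)^{1/2},\qquad\psi(t)=\arcsin\delta^3+(1-\delta^2)\int_0^t\frac Z\chi .
$$
For larger $t$, let $\psi$ keep its final value $\psi_\infty$. Then $\psi$ is nondecreasing and $\delta\le\psi_\infty\le2.1\delta$. Given orthonormal vectors $a,a'$, put
$$
\tau=\cos\psi\,a+\sin\psi\,a',\qquad\nu=\sin\psi\,a-\cos\psi\,a' .
$$
Angles are measured from $a$ towards $a'$.

An *arc* starts at a local time $0$ at which $P_0=0$ and $V_0=va$, with $v>0$. For $n\ge1$ set
$$
\nu_n=\nu(nh),\qquad\zeta_n=\langle\nu_n,w_n-Y_{n-1}\rangle,\qquad P_n=\zeta_n\nu_n,
$$
until the first $K\ge1$ with $\zeta_K\le0$. At that step set $P_K=0$. The steps $1\le n<K$ are the *contact steps*. The vectors $Y_n-Y_{n-1}$ are the *edges*.

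**Lemma 4.2.** *An arc has the following properties.*

(i) *$Kh=\pi/\delta+o(1)$, $|V_n|\le2v$, $|P_n|\le v/h$ and $|V_K|=(1+o(1))v$. The angle of $V_K$ lies in $[\psi_\infty,3\delta]$.*

(ii) *The $n$-th edge has angle $\psi(nh)$ for $1\le n<K$. The last edge has angle in $[\psi(Kh),3\delta]$.*

(iii) *The quantity $\Theta=\sum q_n^2|P_n|^2$ satisfies $\delta^3hv^2\le\Theta\le hv^2$, and*
$$
\sum_{n=1}^K\big(|V_n|^2-|d_{n+1}|^2\big)\le(1+2\delta^2)\Theta+\sum_{n=1}^Kq_n\big(|P_n|^2-|P_{n-1}|^2\big).\tag{4.3}
$$

*Proof.* Put $\zeta_0=0$. Until time $K$,
$$
V_{n+1}=\alpha_{n+1}(V_n-q_n\zeta_n\nu_n),\qquad\zeta_{n+1}=\langle\nu_{n+1},V_{n+1}\rangle+(1-q_n)\zeta_n\langle\nu_{n+1},\nu_n\rangle .
$$
In the variables $(h\zeta_n/v,\,V_n/v)$, this is Euler's scheme with step $h$ for the linear system
$$
\dot Z=\langle\nu,V\rangle,\qquad\dot V=-Z\nu,\qquad Z(0)=0,\quad V(0)=a .
$$
Since the window is calm, the errors in the coefficients sum to $o(1)$ over $4/(\delta h)$ steps. By Gronwall's lemma the scheme converges uniformly. So does the difference quotient $(\zeta_{n+1}-\zeta_n)/v$.

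On $[0,\pi/\delta]$, the solution is the function $Z$ defined above, with $V=\chi\tau+\dot Z\nu$. To check this, use $\dot\nu=\dot\psi\tau$, $\dot\tau=-\dot\psi\nu$ and $\chi\dot\psi=Z+\ddot Z$. Both zeros of $Z$ are simple, and the final velocity is a unit vector of angle $\psi_\infty+\arcsin\delta^3$. This proves (i).

At a contact step, the edge
$$
Y_n-Y_{n-1}=V_n+(1-q_{n-1})P_{n-1}-P_n\tag{4.4}
$$
is orthogonal to $\nu_n$ by construction. Its component along $\tau(nh)$ is $v(\chi-Z\dot\psi+o(1))>0$. The last edge has component $(1+o(1))v$ along $\tau(Kh)$. Its component along $\nu_K$ is $\zeta_K\in[-(\delta^3+o(1))v,0]$. This proves (ii).

For $1\le n\le K$, the orthogonality in (4.4) gives $\langle P_n,V_n\rangle=\langle P_n,P_n-(1-q_{n-1})P_{n-1}\rangle$. Since $d_{n+1}=V_n-q_nP_n$, we get
$$
\begin{aligned}
|V_n|^2-|d_{n+1}|^2&=2q_n\langle P_n,P_n-P_{n-1}\rangle+2q_nq_{n-1}\langle P_n,P_{n-1}\rangle-q_n^2|P_n|^2\\
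&\le q_n\big(|P_n|^2-|P_{n-1}|^2\big)+q_n|P_n-P_{n-1}|^2+q_{n-1}^2|P_{n-1}|^2 .
\end{aligned}
$$
The convergence proved above also gives
$$
\Theta=(1+o(1))hv^2\!\int Z^2,\qquad\sum q_n|P_n-P_{n-1}|^2=(1+o(1))hv^2\!\int(\dot Z^2+Z^2\dot\psi^2).
$$
Now $\int Z^2=\pi\delta^3/2$, $\int\dot Z^2=\delta^2\int Z^2$ and $0\le\dot\psi\le\delta^2$. This proves (iii). ∎

Let $e$ be a unit vector. Let $E\perp e$ have an orthonormal basis $a_1',\dots,a_{i_*}'$, where $i_*=\lceil\delta^{-5}/h\rceil$. Suppose that the velocity in $\mathbb Re\oplus E$ is $ve$, with $v>0$.

A *chain* consists of $i_*$ consecutive arcs. Arc $i$ uses the pair $(a_i,a_i')$, where $a_1=e$ and $a_{i+1}$ is the direction of the final velocity of arc $i$. A chain lasts at most $K_1=5\delta^{-6}h^{-2}$ steps.

**Lemma 4.3.** (i) *Over a chain, $\sum q_n^2|\operatorname{proj}_EP_n|^2\ge(1-3\delta^2-o(1))v^2$.*

(ii) *Suppose that, before the chain, the projections of the edges on $\mathbb Re\oplus E$ are nonnegative multiples of $e$. Suppose also that, after the chain, the mean force has no component in $\mathbb Re\oplus E$. Then $\langle e,Y_n\rangle$ is nondecreasing. Moreover, for every contact step $l$ of the chain and every $n$,*
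$$
\langle\nu_l,Y_n-Y_l\rangle\le0 .
$$

*Proof.* (i) Let $v_i$ be the initial speed of arc $i$, and let $\Theta$ now be summed over the chain. If $v_i\ge\delta v$ for all $i$, then $\Theta\ge v^2$ by Lemma 4.2(iii).

Otherwise choose $i''$ with $v_{i''}<\delta v$, and choose $i'<i''$ maximizing $v_i$ over $i\le i''$. Add (4.3) over the arcs $i',\dots,i''-1$. The friction terms $|d_n|^2-|V_n|^2$ sum to $O(\iota)v_{i'}^2$. Since $q_n$ is monotone, summation by parts bounds the total of the last terms in (4.3) by
$$
(\max q_n-\min q_n)\max|P_n|^2=O(\iota)v_{i'}^2 .
$$
Thus $(1-o(1))v_{i'}^2-v_{i''}^2\le(1+2\delta^2)\Theta$. As $v_{i'}\ge v$, in both cases $\Theta\ge(1-3\delta^2-o(1))v^2$.

It remains to discard the component along $e$. On arc $i$ we have $|\langle e,P_n\rangle|\le|P_n|\langle e,a_i\rangle$. By Lemma 4.2(i), each arc multiplies $v_i\langle e,a_i\rangle$ by at most $1-\delta^2/3$. So this component contributes only $O(h)v^2$ to $\Theta$.

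(ii) Work in $\mathbb Re\oplus E$. All edges, and all the vectors $a_i$, have nonnegative coordinates in the basis $(e,a_1',a_2',\dots)$. This gives the first claim.

Let $l$ belong to arc $i$. Edges before that arc are orthogonal to $a_i'$ and have nonnegative inner product with $a_i$. Hence they have nonnegative inner product with $\nu_l$. Edges after that arc are nonnegative combinations of $a_{i+1}$ and the vectors $a'_{i+1},a'_{i+2},\dots$. Hence they have nonpositive inner product with $\nu_l$, by Lemma 4.2(i).

Inside the arc, Lemma 4.2(ii) shows that the sign changes at $l$. Therefore $\langle\nu_l,Y_n\rangle$ is maximal at $n=l$. ∎

### 4.3 Recovering the noise

Suppose that $Q_Ew_n=0$ before a chain. After the chain apply no force, until $K_2=\lceil K_1/\delta\rceil$ steps have passed since it began. Restart the local time at $0$.

Let $b$ be a unit vector in coordinates that have not been used before, and put
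$$
\rho_n=\|Q_Ew_n\|,\quad r=\rho_0,\quad U_n=Q_Ew_n/\rho_n,\quad\beta_n=\langle b,\bar w_n\rangle,\quad u=\|Q_EV_0\| .
$$
The *reflection* applies
$$
P_n=\tfrac12(\rho_n-r-\beta_n)(U_n-b)
$$
until the first $K\ge1$ with $\rho_K-r-\beta_K\le0$. At that step $P_K=0$.

**Lemma 4.4.** *We have $K\le4/h$, and the following hold.*

(i) *$\|Q_EY_n\|\le r$ before the reflection, and $\|Q_EY_n\|=r+\langle b,\bar Y_n\rangle$ for $0\le n<K$.*

(ii) *$\langle b,\bar Y_n\rangle$ is nondecreasing for $0\le n\le K$.*

(iii) *$\|Q_EV_K\|\le(\delta+o(1))u$ and $\langle b,\bar V_K\rangle\ge(\sqrt{1-\delta^2}-o(1))u$.*

(iv) *$u^2\ge(1-3\delta^2-o(1))\sigma^2v^2$.*

*Proof.* Before the reflection, $Q_EY_n=Q_Ew_n$ is given by (2.2). The terms $\xi_l$ are the projections on $E$ of the noise of the chain, and they are mutually orthogonal. Hence $\|Q_EY_n\|$ is nondecreasing. The first part of (i) follows.

At time $0$, the coefficient of each $\xi_l$ in $Q_EV_0$ is $1+o(1)$. Together with Lemma 4.3(i), this gives (iv).

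The coefficient of each $\xi_l$ in $Q_Ew_0/K_2$ lies in $[1-\delta-o(1),1+o(1)]$. Thus
$$
\|Q_Ew_0/K_2-Q_EV_0\|\le(\delta+o(1))u .
$$
This has three consequences:

- $r\ge u/h^2$;
- the part of $Q_EV_0$ orthogonal to $U_0$ has norm at most $(\delta+o(1))u$;
- $u_0:=\langle U_0,V_0\rangle\ge(\sqrt{1-\delta^2}-o(1))u$.

Consider the next $4/h$ steps. The norm $\|P_n\|$ is at most a constant times the displacement of $(Q_Ew_n,\beta_n)$. By Gronwall's lemma this displacement is $O(u/h)$, and the corresponding velocities are $O(u)$. Hence $U_n=U_0+O(h)$. The noise terms are orthogonal and each is $O(hu)$, so their sum is $O(\sqrt h\,u)$.

It follows that $h(\rho_n-r)/u_0$ and $h\beta_n/u_0$, together with their difference quotients, converge uniformly to the solution of
$$
\ddot\rho=-\ddot\beta=-\tfrac12(\rho-\beta),\qquad\rho(0)=\beta(0)=\dot\beta(0)=0,\qquad\dot\rho(0)=1 .
$$
This solution is $\rho=(t+\sin t)/2$ and $\beta=(t-\sin t)/2$.

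Therefore $Kh=\pi+o(1)$. At time $K$, the velocity along $U_0$ is $o(u)$, and the mean velocity along $b$ is $u_0+o(u)$. The part of $Q_EV_n$ orthogonal to $U_0$ has changed by $o(u)$. This proves (iii).

Since $\rho_n-r-\beta_n=O(u/h)$ is smaller than $\rho_n$, the second part of (i) follows from the definition of $P_n$. Finally,
$$
\langle b,\bar Y_n\rangle=\max\{\beta_n,\tfrac12(\rho_n-r+\beta_n)\},
$$
and both terms are nondecreasing. This proves (ii). ∎

By the choice of $A$, a chain, the pause and the reflection fit together in one calm window.

### 4.4 The lower bound

**Theorem 4.5.** *Let $0<p<1/2$. There are $c,C>0$, depending only on $p$, with the following property. Every schedule with $J$ pieces and $M=S/(JN)\ge C\log N$ satisfies*
$$
\mathcal R\ge e^{cM}.
$$

*Proof.* Since $\sigma>1$, we can choose $\delta$ so that
$$
\gamma:=(1-4\delta)\sigma^2>1 .
$$
Then we fix $\iota$ small enough for the estimates above and below. If $C$ is large, Lemma 2.3 gives $j_*+1$ calm windows, with $j_*\ge\max\{1,c_1M\}$ and $c_1=c_1(p)>0$. We start the limit system at $x_0=0$.

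Step 1. *The initial speed.* Take a unit vector $e_0$. Apply the gradient $-e_0$ from time $0$ until $\lceil3/h\rceil$ steps into the first calm window. Let $R-1/\ell$ be the value of $\langle e_0,\bar w_n\rangle$ at that time, and put
$$
\phi'(t)=-\min\{1,\ell(R-t)_+\},\qquad\min\phi=0 .
$$
The coordinate $\langle e_0,\bar w_n\rangle$ is nondecreasing, so the gradient applied so far is that of $\phi$. Continue with the gradient of $\phi$.

The mean speed is at least $2h/\ell$ during the next $\lceil1/h\rceil$ steps. Within these steps the coordinate passes $R$, and the force stops. The speed is then some $v_0\ge h/\ell\ge N^{-1/2}$. Also, $R\le S+1/\ell$.

Step 2. *Amplification.* In the $j$-th of the remaining calm windows, do the following.

1. Run a chain with $e=e_{j-1}$ and a new subspace $E_j$.
2. Pause as in Section 4.3.
3. Reflect with $r=r_j$ and
$$
b_j=\sqrt{1-3\delta}\,e_j+\sqrt{3\delta}\,e_j',
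$$
where $e_j,e_j'$ are new orthonormal vectors.

At all other times put $P_n=0$.

By Lemma 4.4, the squared mean speed along $e_j$ after this stage is at least
$$
(1-3\delta)(1-\delta^2)(1-3\delta^2)(1-o(1))\sigma^2\ge\gamma
$$
times the squared mean speed along $e_{j-1}$ before it. Between the stages, the speed is multiplied by factors $\alpha_n$ whose product is at least $1/2$. So the mean speed $v_*$ along $e_{j_*}$ after the last stage satisfies
$$
v_*^2\ge\gamma^{j_*}/(4N).\tag{4.5}
$$

Step 3. *The forces come from a convex function.* Define $f$ by (4.1), with $E_*=\mathbb Re_{j_*}$. Let $C$ be the intersection of the half-spaces
$$
\langle\nu_l,\cdot-\bar Y_l\rangle\le0
$$
over all contact steps $l$ of all chains. We claim that $Y_n\in\mathcal C$ for every $n<N$.

Consider first the half-spaces of chain $j$. The first hypothesis of Lemma 4.3(ii) holds by Step 1 if $j=1$, and by Lemma 4.4(ii) otherwise. The second holds because $U_n$ has mean zero and later stages use other coordinates. So all these constraints are satisfied.

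Consider next the $j$-th conical constraint. By Lemma 4.4(i) and the stopping rule, it holds up to the end of reflection $j$. Afterwards no force acts on $Q_{E_j}w_n$ or on $\langle e_j',\bar w_n\rangle$, and their velocities are multiplied by the same factors $\alpha_n$. By Lemma 4.4(iii), apart from this common factor:

- $\|Q_{E_j}Y_n\|$ grows by at most $(\delta+o(1))u$ per step;
- $\sqrt{3\delta}\,\langle e_j',\bar Y_n\rangle$ grows by at least $2\delta u$ per step.

The coordinate $\langle e_j,\bar Y_n\rangle$ does not decrease, by Lemma 4.3(ii) for $j<j_*$ and trivially for $j=j_*$. So the constraint remains valid, and the claim is proved.

Each nonzero $P_n$ is a positive multiple of the gradient of a constraint that is active at $Y_n$. Hence $Y_n$ is the projection of $w_n$ onto $\mathcal C$. The first term of (4.1) therefore has gradient $\ell P_n$ at $w_n$.

The second term of (4.1) stays inactive after Step 1. Indeed, $\langle e_0,\bar Y_n\rangle$ is nondecreasing and $\langle e_0,\bar P_n\rangle\ge0$. The third term changes only $Q_{E_*}x_n$, on which the first two terms do not depend. So the constructed trajectory is that of (2.1) for $f$, apart from this component.

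The constant function $Re_0$ belongs to $\mathcal C$. To see this, note that it lies on the $e_0$-axis behind the start of the first chain, whose normals satisfy $\langle\nu_l,e_0\rangle\ge0$. For all other constraints it behaves like $Y_0=0$. Thus $f(Re_0)=0=\min f$ on every probability space.

Step 4. *The final value.* Put $g_n=\langle e_{j_*},\nabla f(w_n)\rangle$. Then
$$
Q_{E_*}x_{n+1}=(1-\eta k_n)Q_{E_*}w_n+\xi_n,\qquad\xi_n=-k_n(\varepsilon_n/p-1)g_ne_{j_*} .
$$
The $\xi_n$ are orthogonal, and $\|\xi_n\|\ge\sigma k_n|\bar g_n|$. The mean speed $v_*$ was produced by these forces, so $\sum k_n|\bar g_n|\ge v_*$. Lemma 2.2 and the Cauchy–Schwarz inequality give
$$
f(x_N)\ge\frac\eta8\sum_n\|\xi_n\|^2\ge\frac{\eta\sigma^2v_*^2}{8N}.
$$
By (4.5) and $R\le2N^2+1/\ell$, we obtain
$$
f(x_N)/R^2\ge c_2\gamma^{j_*}N^{-9},\qquad c_2=c_2(p)>0 .
$$
By Lemma 4.1, at least half of this bound holds in expectation for a sufficiently large finite $m$.

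Replacing $f$ by $R^{-2}f(R\,\cdot)$ normalizes the initial distance and preserves $1$-smoothness. Since $j_*\ge c_1M$ and $M\ge C\log N$, the theorem follows by taking $C$ large. ∎

## 5 Applications

### 5.1 Inertial block-coordinate algorithms for convex optimization problems

Let $\mathcal R_N(p)$ be the infimum of $\mathcal R$ over all schedules of length $N$ with monotone steps. The schedule may depend on $N$ and $p$. Define $\mathcal Q_N(p)$ in the same way.

**Theorem 5.1.** (i) *If $p>1/2$, then*
$$
\frac1{16(N+1)^2}\le\mathcal R_N(p)\le\frac2{(2p-1)(N+1)^2}.
$$

(ii) *If $p=1/2$, then $\mathcal R_N(p)\le4N^{-3/2}$.*

(iii) *If $p<1/2$, then there is $c_p>0$ such that*
$$
\frac{c_p}{N\log N}\le\mathcal R_N(p)\le\frac1{2pN}.
$$
*More generally, every schedule with $J$ pieces has $\mathcal R\ge c_p/(JN\log N)$.*

*In particular, inertia improves the exponent of the worst-case rate if and only if $p\ge1/2$.*

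*Proof.* The upper bounds are those of Proposition 3.2. The lower bound in (i) follows from Lemma 2.1 and $S\le N(N+1)$. For (iii), apply Lemma 2.1 if $S<CJN\log N$, and Theorem 4.5 otherwise. ∎

**Corollary 5.2.** *Let $p<1/2$. Take Nesterov's inertia $\alpha_n=(n-1)/(n+2)$ for $n\ge1$ and any fixed step $s\in(0,2]$. Then $\mathcal R\ge e^{csN}$ for all large $N$, where $c=c(p)>0$.*

*Proof.* For $N/2\le l\le3N/4$, the number $\Gamma_{l,N}$ is at least an absolute constant times $N$. So $S$ is at least a constant times $psN^2$. Apply Theorem 4.5 with $J=1$. ∎

### 5.2 Inertial block-coordinate algorithms for quadratic problems

**Theorem 5.3.** (i) *If $p>1/3$, there is a schedule with constant step for which $\mathrm Ef(x_N)-\min f\le C_pN^{-2}\|x_0-x^*\|^2$. This holds for every convex $1$-smooth quadratic $f$ with a minimizer $x^*$, and for every activation law with $\min_ip_i\ge p$. Consequently $\mathcal Q_N(p)$ has order $N^{-2}$.*

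(ii) *If $p<1/3$, every schedule with $J$ pieces has $\mathcal Q\ge c_p/(JN\log N)$. The number of blocks in the examples depends only on $p$.*

*Proof.* (i) After a translation, $f(x)=\frac12\langle Bx,x\rangle$ with $0\preceq B\preceq I$. Choose $\beta\in(0,1/2)$ and $s\in(0,1]$ with
$$
(1+\beta)p(2-s)\ge1 .
$$
This is possible because $p>1/3$. Take $t_n=t_0+n/2$ for $n\ge-1$, where $t_0\ge3/2$ and $\beta^2/(4t_0-3)\le1-2\beta$. With the notation of Section 3, define
$$
W_n=f(t_{n-1}x_n+\beta z_n)-\beta(1+\beta)f(z_n)+\frac1{2s}|||z_n|||^2 .
$$
Since $|||z|||^2/(2s)\ge f(z)$, we have
$$
W_n\ge f(t_{n-1}x_n+\beta z_n)+\tfrac14f(z_n)\ge\tfrac12t_{n-1}^2f(x_n).
$$

Omit the index $n$ and put $G=Bw$. By (3.1), $t_nx_{n+1}+\beta z_{n+1}=tw+\beta z-(1+\beta)ts\,\varepsilon G$. Expand $W_{n+1}$ and use (3.2). The terms in $\langle\bar\varepsilon G,Bz\rangle$ cancel, and
$$
\begin{aligned}
\mathrm E_nW_{n+1}={}&f(tw+\beta z)-t\langle G,z\rangle-\beta(1+\beta)f(z)+\frac1{2s}|||z|||^2\\
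&+t^2s\Big[\tfrac12\|G\|^2-(1+\beta)\langle\bar\varepsilon G,G\rangle+(1+\beta)s\,\mathrm E_nf(\varepsilon G)\Big].
\end{aligned}
$$
The bracket is nonpositive, because $\mathrm E_nf(\varepsilon G)\le\frac12\langle\bar\varepsilon G,G\rangle$. Moreover,
$$
f(tw+\beta z)-t\langle G,z\rangle=f((t-1)x+\beta z)-(1-2\beta)f(z),
$$
$$
f\big((t-\tfrac12)x+\beta z\big)-f\big((t-1)x+\beta z\big)=(t-\tfrac34)f(x)+\tfrac\beta2\langle Bx,z\rangle\ge-\frac{\beta^2}{4t-3}f(z).
$$
Hence $\mathrm E_nW_{n+1}\le W_n$, which gives the rate. The matching lower bound is Lemma 2.1.

(ii) By Lemma 2.1, it suffices to show that $\mathcal Q\ge1$ when $M\ge C\log N$.

Step 1. Since $\sigma^2>2$, we can fix $m$ with $\tilde\sigma^2:=(1-1/m)\sigma^2>2$. Apply Lemma 2.3 with $A=1$, and write $I=[n_1,n_2]$. Let $\Pi$ be the projection of $\mathbb R^m$ onto the constant vectors, and write $\tilde x=x-\Pi x$. Take
$$
f(x)=\frac\eta2|\Pi x|^2+\frac\ell2|\tilde x|^2,\qquad x_0=m^{-1/2}(1,\dots,1).
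$$
In the rest of the proof, norms and inner products are those of $L^2(\mathrm P;\mathbb R^m)$. With $\xi_n=-k_n(\varepsilon_n/p-1)\nabla f(w_n)$, we have
$$
\Pi x_{n+1}=(1-\eta k_n)\Pi w_n+\Pi\xi_n,\qquad\tilde x_{n+1}=(1-q_n)\tilde w_n+\tilde\xi_n .
$$
Independence of the activations and Lemma 2.2 give
$$
\|\tilde\xi_n\|^2=(m-1)\|\Pi\xi_n\|^2\ge\tilde\sigma^2\big(q_n^2\|\tilde w_n\|^2+k_n^2\eta^2/4\big),\tag{5.1}
$$
$$
\mathrm Ef(x_N)\ge\frac\eta{8(m-1)}\max_n\|\tilde\xi_n\|^2 .\tag{5.2}
$$
Let $D_n$ be the Gram determinant of $(\tilde x_n,\tilde d_n)$, which equals that of $(\tilde x_n,\tilde x_{n-1})$. Since $\tilde\xi_n$ is orthogonal to the past,
$$
D_{n+1}=\alpha_n^2(1-q_n)^2D_n+\|\tilde\xi_n\|^2\|\tilde x_n\|^2 .\tag{5.3}
$$
In particular, $D_{n_1+2}\ge\|\tilde\xi_{n_1+1}\|^2\|\tilde\xi_{n_1}\|^2\ge cN^{-16}$.

Step 2. Consider $K=\lceil\pi/h\rceil$ consecutive steps of a calm window, starting at an index $n$. For $0\le i<K$, both $\mathrm E_n\tilde x_{n+i}$ and $\mathrm E_n\tilde w_{n+i}$ have the form
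$$
(\cos ih+o(1))\,\tilde x_n+(\sin ih+o(1))\,\tilde d_n/h .
$$
This is again the convergence of Euler's scheme, now for the harmonic oscillator. Conditional expectation does not increase norms, so
$$
\frac1K\sum_{i<K}\|\tilde x_{n+i}\|\,\|\tilde w_{n+i}\|\ge\Big(\frac12-o(1)\Big)\Big(\|\tilde x_n\|^2+\frac{\|\tilde d_n\|^2}{h^2}\Big)\ge(1-o(1))\frac{\sqrt{D_n}}h .
$$
By (5.1), (5.3) and the Cauchy–Schwarz inequality,
$$
D_{n+K}\ge\big(1+(\tilde\sigma^2-o(1))Kh^2\big)\,D_n\prod_{i=n}^{n+K-1}\alpha_i^2(1-q_i)^2 .
$$
Such runs cover all but $O(h)$ of the sum $\sum q_n$ in each calm window. On all other steps, and on the first window, we use only $D_{n+1}\ge\alpha_n^2(1-q_n)^2D_n$. By Lemma 2.3,
$$
\log D_{n_2+1}\ge(\tilde\sigma^2-2-o(1))\sum_{n\in I}q_n-C_1\log N,
$$
where $C_1$ depends on $p$ and $\iota$. Fix $\iota$ so that the coefficient of the sum is positive. Recall that $\sum_Iq_n\ge\ell M/4$.

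By (5.1), $\|\tilde x_{n+1}\|\le C_2N\|\tilde\xi_n\|$ for $n\in I$. Hence
$$
D_{n_2+1}\le C_2^4N^4\max_n\|\tilde\xi_n\|^4 .
$$
Now (5.2) gives $\mathrm Ef(x_N)\ge e^{cM}$ whenever $M\ge C\log N$ and $C$ is large. ∎

**Remark 5.1.** The results compare with earlier work as follows.

(i) Theorem 3.1 treats the forward-backward instance of the scheme in [1], with a scalar preconditioner. It allows $\alpha_n\to1$ and yields both the accelerated rate and almost sure convergence of the iterates. By Lemma 2.1, the assumption $\sup_n\alpha_n<1$ of [1] cannot give a worst-case rate better than $1/N$.

(ii) The estimator $\varepsilon_n\nabla f/p$ is unbiased, with relative variance $\sigma^2=(1-p)/p$. Theorem 5.1 therefore shows that the condition $\sigma<1$ of [9] is sharp. For no $\sigma>1$ can acceleration be restored by changing the momentum sequence in $[0,1]$ or by using monotone steps.

(iii) For random block sweeping with $p<1/2$, Theorem 5.1 turns an obstruction of the kind found in [10] into a lower bound. Unlike the constant-parameter results of [7, 8], it covers all inertia schedules in $[0,1]$, including prescribed restarts.

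(iv) By Theorems 5.1 and 5.3, an analysis based on quadratics predicts the wrong threshold.

(v) Some questions remain open. We have not determined the exact rate at $p=1/2$, the quadratic rate at $p=1/3$, or whether the logarithm is necessary. The lower bounds weaken as the number of monotone pieces of the step sequence grows. In Theorem 4.5 the number of blocks depends on $N$, and we do not know the threshold for nonquadratic functions when that number is fixed.
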